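# Temporal Stability Has a Sharp Threshold at $n^{-1/6}$ for Bandit Learning on Dynamic Graphs

Claude

*Autonomous unpublished manuscript*

## Abstract

Chakraborty, Rege, Monteleoni and Chen call a dynamic graph *temporally stable* if its lazy-walk matrix moves by at most $\beta$ per round in spectral norm. They propose this property, together with recurrent expansion, as a condition for bandit learning with local moves. We determine how small $\beta$ must be. For every fixed block length and spectral gap, the critical drift on $n$ nodes is $n^{-1/6}$. If $\beta\le n^{-1/6-\varepsilon}$, the lazy walk goes from any node to any other in $O(\log n)$ rounds with inverse-polynomial probability, and lazy exploration has regret $\mathrm{poly}(n)\log T$. If $\beta= n^{-1/6+\varepsilon}$, the hitting time can be $\exp(\Omega(n^{3\varepsilon}))$, and even a clairvoyant agent can need $\Omega(n^{3\varepsilon})$ rounds. Against an adversary that tracks the agent with a delay of $\log^2 n$ rounds, the same threshold decides whether any policy can learn.

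## 1 Introduction

Picture a survey robot in a damaged city whose streets keep opening and closing. The robot is given two assurances: the street network is always well connected, and it changes only slightly from one minute to the next. One would expect random wandering to bring it to every site reasonably soon. Whether this is so depends on how slight the changes are.

Chakraborty et al. [4] model this situation as a multi-armed bandit whose arms are the nodes of a changing graph. Their *Recurrent Reachability* condition asks for a spectral gap $\gamma$ over blocks of $\alpha$ rounds. Their *Temporal Stability* condition bounds the per-round change of the walk matrix by $\beta$ in the unweighted spectral norm.

This is an unusual way to measure change. Converting it to total variation loses a factor $\sqrt n$, so standard perturbation arguments stop at about $\beta=n^{-1/2}$. Beyond that point, a node can have its whole neighborhood replaced and its degree multiplied by a large factor in a single round. The bounds stated in [4], in contrast, suggest that any $\beta<\gamma/\alpha$ will do. This leads to our question:

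> *How much temporal stability does a locally moving learner need?*

The answer is neither $n^{-1/2}$ nor a constant. Below $n^{-1/6}$, we prove an inverse-polynomial lower bound on every entry of every product of logarithmically many consecutive walk matrices, with no assumption on degrees. Above $n^{-1/6}$, we construct stable sequences of expanders that hide a node from the walk for a stretched-exponential time. The two results also locate the thresholds for logarithmic travel time and for learnability against a delayed adversary, neither of which refers to a particular algorithm.

## 2 Model and Problem Formulation

### 2.1 Local Moves and the Canonical Walk

The arms form a set $A$ of $n\ge2$ nodes. Arm $a$ gives i.i.d. rewards in $[0,1]$ with mean $\mu(a)$. The best arm $a^*$ is unique, and $\Delta_{\min}$ is the smallest suboptimality gap.

Round $t$ has an undirected graph $G_t$ on $A$. Let $N_t[u]$ be the closed neighborhood of $u$, let $N_t[S]=\bigcup_{u\in S}N_t[u]$, and let $d_t(u)=|N_t[u]|$. The agent starts at $a_0$, plays $a_t\in N_t[a_{t-1}]$, and incurs regret
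$$\mathrm{Reg}(T)=\sum_{t=1}^T\big(\mu(a^*)-\mu(a_t)\big).$$

The *canonical walk* has transition matrix $M_t(u,v)=1/d_t(u)$ for $v\in N_t[u]$, and $0$ otherwise. The *spectral gap* of a graph is $1-\max\{|\lambda_2|,|\lambda_n|\}$, where $1=\lambda_1\ge\dots\ge\lambda_n$ are the eigenvalues of this matrix.

### 2.2 Admissible Environments

The *blocks* are the intervals $\{(k-1)\alpha+1,\dots,k\alpha\}$ for $k\ge1$.

**Definition 1** (Admissible sequence [4]). *A graph sequence is $(\alpha,\beta,\gamma)$-admissible if it satisfies:*

- *(a)* ***Recurrent Reachability:*** *the union of the graphs in each block has spectral gap at least $\gamma$.*
- *(b)* ***Temporal Stability:*** *$\|M_{t+1}-M_t\|_2\le\beta$ for all $t$.*

This is the case $\nu=1$ of the definition in [4], which asks for (a) only on a fraction $\nu$ of the blocks. We take $\nu=1$ because otherwise all the exceptional blocks may come first.

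An adversary has *delay* $\ell$ if $G_t$ is a function of $a_0,\dots,a_{\max\{t-1-\ell,0\}}$. It is admissible if it produces an admissible sequence on every trajectory. Delay $0$ is the adaptive adversary of [4, Appendix A.5], and a fixed sequence has every delay.

## 3 Lazy Exploration

The algorithm LEX of [4] follows the canonical walk for $T_{\exp}$ rounds and then selects the arm with the best empirical mean. It continues the walk until it reaches that arm and stays there. The variant CB-LEX ends exploration by a confidence test. In both cases the trajectory is a stopped canonical walk.

## 4 Main Theoretical Results

The proofs are in the appendices.

### 4.1 Guarantee Below the Threshold

**Theorem 1** (Fast spreading). *Fix $\alpha\in\mathbb N$, $\gamma\in(0,1)$ and $\varepsilon>0$. There is a constant $C$ such that every $(\alpha,\beta,\gamma)$-admissible sequence with $\beta\le n^{-1/6-\varepsilon}$ satisfies*
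$$(M_{t+1}\cdots M_{t+L})(x,z)\ \ge\ n^{-C}\qquad\text{for all }x,z\in A,\ t\ge0,\ L\ge C\log n .$$

In particular, all hitting times are polynomial, which gives a regret bound.

**Corollary 1** (Expected regret of LEX). *With these parameters and a suitable $T_{\exp}$, against every admissible adversary with delay at least $C\log n$,*
$$\mathbb E[\mathrm{Reg}(T)]=O\Big(\frac{n^{C+1}\log(nT)}{\Delta_{\min}^2}\Big).$$

### 4.2 Lower Bounds Above the Threshold

**Theorem 2** (Hiding a node). *Fix $\gamma\in(0,1)$. There is $c_\gamma>0$ with the following property. Let $\beta\le1$ and suppose that $m=\lfloor c_\gamma\beta^3\sqrt n\rfloor\ge3$. Then there are nodes $x,z$ and a periodic sequence, $(\alpha,\beta,\gamma)$-admissible for every $\alpha$, such that when $a_0=x$:*

- *(a) no agent reaches $z$ in fewer than $m$ rounds;*
- *(b) the canonical walk reaches $z$ within $T$ rounds with probability at most $3T\,2^{-m/3}$.*

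*There is also an adversary with delay $m-3$, admissible with the same parameters, against which no agent started at $x$ ever reaches $z$.*

At $\beta=n^{-1/6+\varepsilon}$ we have $m=\Theta(n^{3\varepsilon})$. Giving $z$ reward $1$ and all other arms reward $0$ yields the following.

**Corollary 2** (Regret lower bounds). *On the periodic sequence, LEX and CB-LEX have expected regret at least $\frac12\min\{T,\lfloor2^{m/3}/6\rfloor\}$, however they are tuned. Against the delayed adversary, every policy has regret $T$.*

Thus, for large $n$ and any delay $\ell$ with $\log n\ll\ell\le n^{o(1)}$, sublinear regret is achievable when $\beta\le n^{-1/6-\varepsilon}$ and impossible when $\beta\ge n^{-1/6+\varepsilon}$.

### 4.3 Discussion: Where the Exponent Comes From

Here is an informal explanation. Put $b=\beta^{-2}$. A node can be rewired abruptly only if its degree is at least about $b$. A set of nodes can be redirected abruptly only toward a set about $b$ times larger.

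Our construction uses two redirections in series, from *hubs* to *doors* and from doors to a large clique. A closed door keeps $b$ edges. To preserve expansion, this volume must drain through the hub–door edges, which takes about $b$ hubs. So there are $b^2$ doors and $b^3$ clique nodes, and $b^3=n$ means $\beta=n^{-1/6}$. Theorem 1 shows that no other construction improves the exponent.

**On the bounds in [4].** Lemma 6 and Corollary 1 of [4] state a navigation cost of $O(n^2\log n/(\nu(\gamma-\alpha\beta)))$. Their proofs use the additional inequality $\tau n\alpha\beta\le1/(4n^2)$ for some $\tau\ge1$. This forces a static graph, because changing an edge changes an entry of $M_t$ by at least $1/n$. Theorem 2 shows that those statements fail under admissibility alone. Remark 1 in Appendix A shows that the quadratic rate can fail even below our threshold.

## 5 Related Work

Bandits with local moves on a static graph are due to Zhang et al. [13]. Two sequels to [4] treat Erdős–Rényi and edge-Markovian graphs [5], and sequences with a common stationary distribution [6]. Their guarantees rest on those assumptions in place of spectral-norm stability.

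Avin, Koucký and Lotker [2] showed that a star with a rotating center has exponential hitting time. Our construction borrows their rotation, but their star has drift of order $\sqrt n$. They also showed that a maximum-degree walk has polynomial cover time on every fixed sequence of connected graphs, so Theorem 2(b) is specific to the walk being used.

Polynomial bounds are known when degrees or stationary distributions are constant [10, 11, 12], and fast convergence is known when degrees vary gradually [7]. Adiabatic theorems [3] treat slow interpolation between kernels. Theorem 1 allows degrees to jump by a polynomial factor in every round.

Its proof uses the Metropolis filter [8] and grows level sets in the spirit of evolving sets [9]. The main new ingredients are Lemmas 3 and 4, which describe the abrupt changes that the spectral norm permits. Delayed adversaries appear in the study of dynamic radio networks [1].

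## 6 Conclusion

Temporal stability guarantees efficient lazy exploration down to a precise exponent: the drift may be as large as $n^{-1/6-\varepsilon}$, but not $n^{-1/6+\varepsilon}$. We have not optimized the constant $C$ in Theorem 1. Its best value, the behavior at $\beta=n^{-1/6+o(1)}$, and the case where $\alpha$ or $1/\gamma$ grows with $n$ remain open.

## A Appendix: Hiding a Node in a Stable Expander

### A.1 The construction

Set
$$g=\lceil12/(1-\gamma)^4\rceil,\qquad b=\lceil2g/\beta^2\rceil,\qquad c_\gamma=(108g^5)^{-1/2}.$$

A *unit* consists of $mgb^2$ *doors*, $b$ groups of $g$ *hubs*, and one *link* for each pair of a door and a group. The link is adjacent to that door and to the $g$ hubs of that group. A *chamber* is a disjoint union of $g$ units. It has $r=mg^2b^2$ doors, $g^2b$ hubs and $rb$ links.

Take chambers $0,\dots,m-1$, which use at most $3mrb$ nodes. Since $b\le3g/\beta^2$, we have $4mrb\le n$. The remaining $k\ge mrb$ nodes form a clique $K$.

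For a nonempty set $I$ of chambers, form $\Gamma_I$ by joining every door of these chambers to all of $K$ and to all hubs of all chambers. These doors and chambers are *open*, and the others are *closed*. Write $\Gamma_i$ for $\Gamma_{\{i\}}$.

**Lemma 1** (Admissibility). *Every sequence of graphs from $\{\Gamma_0,\dots,\Gamma_{m-1}\}$ is $(\alpha,\beta,\gamma)$-admissible for every $\alpha$.*

*Proof.* **Step 1: Spectral gap.** The union over a block is some $\Gamma_I$. In this graph consider the transitions
$$\text{closed door}\to\text{link}\to\text{hub}\to\text{open door}\to K\to K.\tag{1}$$
They fail with probabilities at most
$$\frac1b,\qquad\frac2g,\qquad\frac{r/g+1}{r},\qquad\frac{b+1+mg^2b}{k},\qquad\frac{mr}{k},$$
respectively, and each of these is at most $2/g$. The last two transitions land uniformly on $K$. Hence $M^4(u,v)\ge(1-8/g)/k$ for all $u\in A$ and $v\in K$. By Doeblin's bound, every nontrivial eigenvalue satisfies $|\lambda|^4\le8/g\le(1-\gamma)^4$.

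**Step 2: Drift.** The walk matrix of $\Gamma_i$ is a matrix independent of $i$ plus four matrices supported on disjoint sets of rows:

- the entries from hubs to open doors, with squared Frobenius norm at most $mg^2b/r=1/b$;
- the entries from $K$ to open doors, with squared Frobenius norm at most $r/k\le1/b$;
- the rows of open doors, with the same bound;
- the rows of closed doors, which have disjoint supports and hence squared spectral norm $1/(b+1)$.

The sum of the four has spectral norm at most $2/\sqrt b$. So any two of the walk matrices differ by at most $4/\sqrt b\le\beta$. □

### A.2 Proof of Theorem 2

Take $x\in K$ and $z$ in chamber $0$, and let $G_t=\Gamma_{i_t}$ with $i_t\ne0$. Call $K$ and the chambers the *parts*. Say that the agent is *poised* in round $t$ if $a_{t-1}$ is a door of chamber $i_t$.

Every edge between different parts has an open door as an endpoint. An agent that is not poised therefore either stays in its part or moves into chamber $i_t$. In particular, it cannot reach $z$ before the first round $\tau$ in which it is poised.

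**Step 1: The periodic sequence.** Let $i_t$ cycle through $1,\dots,m-1$. If $\tau=t$, the agent last entered chamber $i_t$ in an earlier round when that chamber was open. Hence $t\ge m$, which proves (a).

The agent also stayed inside that chamber during the $m-2$ rounds preceding round $t$, when it was closed. By (1), the walk leaves a closed chamber within any three rounds with probability at least $1-6/g\ge1/2$. So
$$\Pr[\tau=t]\le2^{-\lfloor(m-2)/3\rfloor}\le3\cdot2^{-m/3},$$
and summing over $t\le T$ proves (b).

**Step 2: The delayed adversary.** Let $\ell=m-3$. Choose $i_t$ different from $0$, from the last $\ell$ choices, and from the chamber, if any, containing $a_{\max\{t-1-\ell,0\}}$. At most $m-1$ values are excluded. If the agent was not poised before round $t$, then $a_{t-1}$ lies in $K$ or in an excluded chamber. By induction it is never poised. □

**Remark 1** (Superquadratic hitting times below the threshold). Take a clique $K$ of $b^2$ nodes arranged in $b\ge2$ rows, two sets of $b$ doors, and an edge $yz$. Join the $i$-th door of each set to row $i$. Open the two sets in alternate rounds, joining the open doors to $y$ and to all of $K$. As in Lemma 1, the drift is $O(b^{-1/2})=O(n^{-1/4})$. Also $M_t^3(u,v)\ge1/(8|K|)$ for $v\in K$, so every graph has gap at least $1/24$.

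Start the walk in $K$ and kill it at $z$. Let $o_t$, $c_t$ and $y_t$ be the masses after round $t$ on the doors open in that round, on the other doors, and on $y$. Then $y_t\le1/b$, and successively
$$o_t\le\frac1b+y_{t-1}\le\frac2b,\qquad c_t\le\frac1{b^2}+\frac{o_{t-1}}b\le\frac3{b^2},\qquad y_t\le\frac{c_{t-1}}{b^2}+\frac{y_{t-1}}b\le\frac6{b^4},$$
the last by induction. The first visit to $z$ occurs in a given round with probability at most $6/b^5$. The hitting time is therefore $\Omega(n^{5/2})$.

## B Appendix: Analysis Below the Threshold

The proof grows a set on which the walk's transition probabilities are bounded below. We first measure this set using each node's smallest degree over time. Lemma 3 shows that the walk is nearly reversible for this measure unless it meets a large set whose degrees are greatly inflated in some round. In that case we switch to the inflated degrees, and Lemma 4 shows that near-reversibility then persists until the original measure has grown. Only a bounded number of switches can occur.

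### B.1 Notation and two consequences of stability

It suffices to treat $L=\lceil C_0\log n\rceil$ for one constant $C_0=C_0(\alpha,\gamma,\varepsilon)$, chosen at the end. Indeed, left multiplication by a stochastic matrix preserves a lower bound on all entries.

We may assume that $n$ is large in terms of $\alpha,\gamma,\varepsilon$. For bounded $n$, any $\alpha n$ consecutive rounds contain $n-1$ blocks with connected unions, so their product has all entries at least $n^{-\alpha n}$.

Relabel the rounds under consideration as $1,\dots,L$. All rounds and blocks below lie in this window. Set
$$b=n^{1/3+\varepsilon},\qquad R=n^{\varepsilon/100},\qquad \xi=R^{-26},\qquad D=R^{52}\,n/b .$$
Then $b^3/n=R^{300}$, $D=R^{-248}b^2$ and $b\ge R^{100}$. Moreover, $R$ exceeds any fixed power of $\log n$.

We use only two hypotheses, and both survive reversal of time:

- $\|M_s-M_t\|_2\le L\beta\le b^{-1/2}$ for all $s,t$;
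- every *span*, meaning $2\alpha+1$ consecutive rounds, contains a block.

Let $e_t(u,v)=\mathbf 1\{v\in N_t[u]\}$, which is symmetric. Functions of nodes are extended to sets by summation. A *weight* is a function $\omega:A\to[1,n]$, and its *flow* is $F_t(u,v)=\omega(u)M_t(u,v)$. Define
$$w(u)=\min_t d_t(u),$$
and let $r(u)$ be a round attaining the minimum.

**Lemma 2** (Perturbation). *Let $r,s$ be rounds and $U,Z\subseteq A$.*

*(a) For every weight, $|F_s(U,Z)-F_r(U,Z)|\le\big(\omega(U)\cdot\max_U\omega\cdot|Z|/b\big)^{1/2}$.*

*(b) If $0<\kappa\le1$ and $d_s\ge(1+\kappa)d_r$ on $U$, then $d_r\ge\kappa^2b/4$ on $U$, and*
$$\sum_{u\in U}\frac{e_r(u,Z)}{d_r(u)^2}\le\frac{4|Z|}{\kappa^2b}.$$

*Proof.* For (a), test $M_s-M_r$ against the vectors $\omega\mathbf 1_U$ and $\mathbf 1_Z$. For (b), if $u\in U$ and $e_r(u,v)=1$, then $M_r(u,v)-M_s(u,v)\ge\kappa/(2d_r(u))$. Every row and every column of $M_r-M_s$ has squared norm at most $1/b$. Apply this to row $u$ and to the columns in $Z$. □

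### B.2 The structure of abrupt changes

**Definition 2.** *A set $S$ is $(s,W)$-heavy if*
$$d_s(S)\ge R^{-262}\max\{b^4,\ b^{5/2}\sqrt W,\ R^{300}W\}.$$
*It is $(s,W)$-swollen if, in addition, $d_s(u)\le d_s(S)/D$ for all $u\in S$.*

**Lemma 3** (Reversible or swollen). *Use the weight $w$. Suppose that $w(Y)\le W$ and that $Y$ contains no $(s,W)$-swollen set for any $s$. If $N_t[U_0]\subseteq Y$ and $N_{t'}[Z_0]\subseteq Y$, then*
$$|F_t(U_0,Z_0)-F_{t'}(Z_0,U_0)|\le R^{-25}W .$$

*Proof.* Partition $Y$ into *cells* according to the following data:

- membership in $U_0$ and in $Z_0$;
- the values of $r(\cdot)$ and $\lfloor\log_2w\rfloor$;
- for each $\tau\in\{t,t'\}$, the value of $\lfloor\log_2d_\tau\rfloor$ and whether $d_\tau\ge(1+\xi/2)w$.

There are $J=O(\log^4n)$ cells. For cells $U,Z$ put $e_*(U,Z)=\min_s e_s(U,Z)$, which is symmetric. Since $F_s\le e_s$ and $\max_Uw\le2W/|U|$, Lemma 2(a) gives
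$$F_\tau(U,Z)\le e_*(U,Z)+2W\sqrt{\frac{|Z|}{b|U|}} .\tag{2}$$
We claim that for all cells $U,Z$ and $\tau\in\{t,t'\}$,
$$F_\tau(U,Z)\le e_*(U,Z)+\xi W.\tag{3}$$
Suppose that (3) fails for some $U,Z,\tau$, so that in particular $e_\tau(U,Z)\ge\xi W$. We show that $Z$ is $(\tau,W)$-swollen.

**Step 1: The degrees in $Z$ are inflated.** By (2), $|U|\le4|Z|/(\xi^2b)$. Applying (2) to the pair $(Z,U)$ now gives
$$F_\tau(Z,U)\le e_*(U,Z)+\frac{4W}{\xi b}.\tag{4}$$
Hence $F_\tau(U,Z)>F_\tau(Z,U)+\xi W/2$. If $d_\tau<(1+\xi/2)w$ held on $Z$, we would have
$$F_\tau(U,Z)\le e_\tau(U,Z)\le(1+\xi/2)F_\tau(Z,U)\le F_\tau(Z,U)+\xi W/2,$$
a contradiction. So $d_\tau\ge(1+\xi/2)w$ on $Z$.

**Step 2: The degrees in $Z$ are nearly $b^2$ or more.** Let $\bar w=\max_Zw\le2W/|Z|$ and $\underline d=\min_Zd_\tau$. Apply Lemma 2(b) to the rows in $Z$ and the columns in $U$, with $\kappa=\xi/2$ and the common value of $r(\cdot)$ on $Z$. It gives $w\ge\xi^2b/16$ on $Z$, and
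$$e_*(U,Z)\le\frac{16\bar w^2|U|}{\xi^2b}\le\frac{128\,\bar wW}{\xi^4b^2}.$$
Since $\bar w\ge\xi^2b/16$, the last term of (4) is at most $64\bar wW/(\xi^3b^2)$. Also $w/d_\tau\ge\bar w/(4\underline d)$ on $Z$. Therefore
$$\frac{\bar w}{4\underline d}\,\xi W\ \le\ F_\tau(Z,U)\ \le\ \frac{192\,\bar wW}{\xi^4b^2},$$
which yields $\underline d\ge R^{-131}b^2$.

**Step 3: $Z$ is large.** From $\xi W\le|U||Z|\le4|Z|^2/(\xi^2b)$ we get $|Z|^2\ge\xi^3bW/4$. Using also $W\ge w(Z)\ge|Z|\xi^2b/16$ and $|Z|\le n$, we obtain
$$|Z|\ge\max\{R^{-131}b^2,\ R^{-40}\sqrt{bW},\ R^{-80}bW/n\}.$$
Multiplying by $\underline d$ and using $b^3/n=R^{300}$ shows that $Z$ is $(\tau,W)$-heavy. Since $|Z|\ge2D$ and $d_\tau$ varies by at most a factor $2$ on $Z$, it is swollen. This contradiction proves (3).

**Step 4: Row sums.** For a cell $U\subseteq U_0$, the inclusion $N_t[U]\subseteq Y$ gives $\sum_ZF_t(U,Z)=w(U)$. Since $r(\cdot)$ is constant on $U$, we also have $\sum_Ze_*(U,Z)\le w(U)$. Together with (3), this gives
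$$|F_t(U,Z)-e_*(U,Z)|\le J\xi W\quad\text{for every cell }Z.$$
Likewise $|F_{t'}(Z,U)-e_*(U,Z)|\le J\xi W$ for cells $Z\subseteq Z_0$. Summing over pairs of cells gives the bound $2J^3\xi W\le R^{-25}W$. □

The next lemma says that an inflated set cannot send much of its volume into a small set.

**Lemma 4** (No funnels). *If $S$ is $(s,W)$-heavy, $w(S)\le W$ and $|H|\le R^2D$, then $e_s(S,H)\le R^{-25}d_s(S)$.*

*Proof.* Let $V=d_s(S)$. Nodes of $S$ with $d_s<2w$ contribute at most $2W$. Nodes with $M_s(u,H)<\xi$ contribute at most $\xi V$. Split the remaining nodes into at most $L$ groups by the value $r$ of $r(\cdot)$, and fix a group.

Since $\|(M_s-M_r)\mathbf 1_H\|_2^2\le|H|/b$, at most $4|H|/(\xi^2b)\le|H|$ nodes of the group have $M_r(u,H)<\xi/2$. Let $U$ be the rest of the group. Lemma 2(b) with $\kappa=1$ gives $\sum_{u\in U}1/w(u)\le8|H|/(\xi b)$. By Cauchy–Schwarz, $|U|^2\le8W|H|/(\xi b)$.

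Each node has at most $|H|$ edges into $H$, so
$$e_s(S,H)\le2W+\xi V+L|H|^2+L|H|^{3/2}\sqrt{8W/(\xi b)} .$$
By $|H|\le R^{-246}b^2$ and Definition 2, the four terms are at most $2R^{-38}V$, $R^{-26}V$, $LR^{-230}V$ and $3LR^{-94}V$. □

### B.3 Balanced sets grow

**Definition 3.** *Given a weight $\omega$, a set $X$ is balanced at scale $V$ during a span $I$ if $\omega(X)\le RV$ and*
$$|F_t(U,Z)-F_{t'}(Z,U)|\le R^{-24}V\qquad\text{for all }U,Z\subseteq X\text{ and }t,t'\in I.$$

Define the symmetric flow and the associated substochastic matrix by
$$\tilde F_t(u,v)=\min\{F_t(u,v),F_t(v,u)\},\qquad Q_t(u,v)=\tilde F_t(u,v)/\omega(u).$$
For a block $\mathcal B$, let $\bar d=\max_{t\in\mathcal B}d_t$ and $\pi_{\mathcal B}=\bar d/\bar d(A)$.

**Lemma 5** (Transfer of the spectral gap). *Let $X$ be balanced at scale $V$ during a span $I$ containing the block $\mathcal B$. For all $S,S'\subseteq X$ and $t\in I$:*

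*(a) $0\le F_t(S,S')-\tilde F_t(S,S')\le3R^{-5}V$;*

*(b)* $\displaystyle\gamma\Big[\omega(S)-\Big(\sum_{u\in S}\sqrt{\omega(u)\pi_{\mathcal B}(u)}\Big)^2\Big]\le\alpha\big[\omega(S)+\omega(S')-2F_t(S,S')\big]+R^{-4}V.$

*Proof.* Put $\phi_t=\omega/d_t$, so that $F_t(u,v)=e_t(u,v)\phi_t(u)$. Put $\psi=\omega/\bar d=\min_{t\in\mathcal B}\phi_t$ and $\kappa=R^{-6}$.

**Step 1: These functions are nearly constant along edges.** Call $(u,v)\in X^2$ *steep* if $\phi_\tau(u)>(1+\kappa)^2\phi_\tau(v)$ for some $\tau\in I$.

For a given $\tau$, partition $X$ into $O(R^6\log n)$ classes by $\lfloor\log_{1+\kappa}\phi_\tau\rfloor$. A pair that is steep for $\tau$ lies in a product $U\times Z$ of classes whose indices differ by at least two. For such classes, $F_\tau(U,Z)\ge(1+\kappa)F_\tau(Z,U)$. Balance then gives $F_\tau(Z,U)\le R^{-18}V$, and hence $F_t(U,Z)\le2R^{-18}V$. Summing over $\tau$ and pairs of classes, steep pairs carry $F_t$-flow at most $R^{-5}V$.

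Let $\chi=\phi_t$, or let $\chi=\psi$ if $t\in\mathcal B$. Then $\chi\le\phi_t$, and $\chi(u)-\chi(v)\le2\kappa\chi(u)$ on pairs that are not steep. Hence
$$\sum_{u,v\in X}e_t(u,v)\big(\chi(u)-\chi(v)\big)_+\le R^{-5}V+2\kappa RV=3R^{-5}V.\tag{5}$$
The choice $\chi=\phi_t$ proves (a).

**Step 2: The union graph.** Let $e,d,M$ refer to the union graph of $\mathcal B$, and let $\|\cdot\|$ be the norm of $\ell_2(d)$. For $f=\sqrt\psi\,\mathbf 1_S$ and $f'=\sqrt\psi\,\mathbf 1_{S'}$,
$$\sum_{u,v}e(u,v)\big(f(u)-f'(v)\big)^2=\|f'-Mf\|^2+\|f\|^2-\|Mf\|^2\ge\gamma\min_{y\in\mathbb R}\|f-y\|^2 .$$
Replacing $d$ by $\bar d\le d$ in the last expression gives the left side of (b).

To bound the first expression, use $e\le\sum_{\tau\in\mathcal B}e_\tau$. For each $\tau\in\mathcal B$:

- pairs with $u\in S$ and $v\notin S'$ contribute at most $\omega(S)-F_\tau(S,S')$;
- pairs with $u\notin S$ and $v\in S'$ contribute at most $\omega(S')-F_\tau(S',S)$;
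- pairs in $S\times S'$ contribute at most $6R^{-5}V$, by (5) and $(\sqrt p-\sqrt q)^2\le|p-q|$.

By balance, both flows are within $2R^{-24}V$ of $F_t(S,S')$. Summing over $\tau$ proves (b). □

**Lemma 6** (A common equilibrium). *There is a probability distribution $\sigma$ on $A$ such that $\|\sigma M_t-\sigma\|_{\rm TV}\le R^{-24}$ for every round $t$, and $\|\sigma-\pi_{\mathcal B}\|_{\rm TV}\le1/R$ for every block $\mathcal B$.*

*Proof.* We find a weight $\omega$ for which $A$ is balanced at scale $V=\omega(A)$ during every span. Let $W=w(A)$. If there is no $(s,W)$-swollen set for any $s$, then $\omega=w$ works by Lemma 3.

Otherwise $A$ is $(s,W)$-heavy for some $s$. Take $\omega=d_s$ and $H=\{u:d_s(u)>V/D\}$, so that $|H|\le D$. Lemma 4 gives $d_s(H)=e_s(A,H)\le R^{-25}V$. Applying Lemma 2(a) to $U\setminus H$ gives $|F_t(U,Z)-e_s(U,Z)|\le2R^{-25}V$ for all $U,Z,t$. Since $e_s$ is symmetric, $A$ is balanced.

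Set $\sigma=\omega/V$. Balance with $U=A$ gives the first claim. Lemma 5(b) with $S=S'=A$, together with the standard comparison of total variation and Hellinger affinity, gives
$$\|\sigma-\pi_{\mathcal B}\|_{\rm TV}^2\le1-\Big(\sum_u\sqrt{\sigma(u)\pi_{\mathcal B}(u)}\Big)^2\le R^{-4}/\gamma.\qquad\square$$

Let $c=\gamma/(100\alpha)$, and fix $B\ge6$ with $(1+c)^{-B}\le c^4/2$. Staying in place can cost the canonical walk a factor $n$, so the next lemma also supplies a way to wait by stepping back and forth.

**Lemma 7** (Growth). *Let $\emptyset\ne S\subseteq X$ and $V=\omega(S)$. Suppose that $X$ is balanced at scale $V$ during $\{t,\dots,t+2\alpha\}$, that $F_t(S,X)\ge(1-1/R)V$, and that $\sigma(S)\le2/3$. Then there is $S'\subseteq X$ with $\rho:=\omega(S')/V\ge1+c$ such that, on $S'$,*
$$Q_t\mathbf 1_S\ge\rho^{-B}\qquad\text{and}\qquad Q_{t+2}Q_{t+1}Q_t\mathbf 1_S\ge\rho^{-B}.$$

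*Proof.* **Step 1: A large level set.** Let $g=Q_t\mathbf 1_S$ and $X_y=\{v\in X:g(v)\ge y\}$. By Lemma 5(a), $\sum_X\omega g=\tilde F_t(S,X)\ge(1-c)V$. We claim that
$$\omega(X_{c/q^2})\ge(1+10c)\,qV\quad\text{for some }q\ge1.$$
If not, then $\omega(X_c)\le(1+10c)V$ and
$$\sum_X\omega\min\{g,c\}=\int_0^c\omega(X_y)\,dy\le(1+10c)V\int_0^c\sqrt{c/y}\,dy\le3cV .$$
Hence $F_t(S,X_c)\ge\sum_{X_c}\omega g\ge(1-4c)V$.

Now apply Lemma 5(b) to $S$ and $X_c$, for a block $\mathcal B$ in the span. Lemma 6 gives $\pi_{\mathcal B}(S)\le3/4$, so by Cauchy–Schwarz the left side is at least $\gamma V/4$. The right side is at most $(18c\alpha+R^{-4})V<\gamma V/4$. This contradiction proves the claim.

**Step 2: Stepping back and forth.** Since $\omega(X)\le RV$, we have $q\le R$. Put $\delta=c/q^2$ and
$$S_1=\{u\in S:Q_{t+1}(u,X_\delta)\ge c\delta\},\qquad S'=\{v\in X_\delta:Q_{t+2}(v,S_1)\ge\delta/2\}.$$
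Let $Z=X_\delta\setminus S'$. By balance and Lemma 5(a), the symmetric flows of different rounds of the span agree within $R^{-4}V$ on pairs of subsets of $X$. Therefore
$$\begin{aligned}\delta\,\omega(Z)\le\tilde F_t(Z,S)&\le\tilde F_{t+2}(Z,S_1)+\tilde F_{t+1}(S\setminus S_1,Z)+2R^{-4}V\\&\le\tfrac\delta2\,\omega(Z)+c\delta V+2R^{-4}V.\end{aligned}$$
Since $\delta\ge cR^{-2}$, this gives $\omega(Z)\le3cV$, and so $\rho\ge(1+c)q$. On $S'$, both functions in the statement are at least $c\delta^3/2=c^4/(2q^6)\ge\rho^{-B}$. □

### B.4 Spreading from a single node

**Lemma 8** (Spreading). *There is $C_1=C_1(\alpha,\gamma,\varepsilon)$ such that the following holds whenever $C_0\ge3C_1$. Let $h_1=\mathbf 1_{\{x\}}$, and let either $h_{t+1}=M_th_t$ for all $t$, or $h_{t+1}=M_t^\top h_t$ for all $t$. Then for some $t\le C_1\log n$,*
$$\sigma\big(\{u:h_t(u)\ge n^{-C_1}\}\big)>2/3 .$$

*Proof.* For a weight $\omega$, put $h^\omega_t=h_t$ in the first case and $h^\omega_t=h_t/\omega$ in the second. In both cases,
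$$h^\omega_{t+1}\ge Q_th^\omega_t,\qquad\text{and}\qquad h_{t+1}(v)\ge h_t(u)/n\quad\text{for }v\in N_t[u].\tag{6}$$

A *state* is a tuple $(t,S,\omega,\theta)$, with $S\neq\emptyset$, such that both $h^\omega_t$ and $h^\omega_{t+2}$ are at least $\theta$ on $S$. We start from $(1,\{x\},w,n^{-3})$ and stop as soon as $\sigma(S)>2/3$. Given a state, define
$$V=\omega(S),\qquad I=\{t+2,\dots,t+2+2\alpha\},\qquad Y=N_{t+2+2\alpha}[\cdots N_{t+1}[N_t[S]]\cdots].$$
By (6), each of the following moves produces a new state.

- A *jump* goes to $(t+2\alpha+3,\ S',\ \omega',\ \theta n^{-2\alpha-6})$, for any nonempty $S'\subseteq Y$ and any weight $\omega'$.
- A *growth move* goes to $(t+3,\ S',\ \omega,\ \theta\rho^{-B})$, when Lemma 7 applies to $S$ on the span $I$.

We use two modes, beginning in Mode 1. In each mode we take the first case that applies.

**Mode 1: $\omega=w$.** Put $W=RV$.

1. If $w(Y)>W$, jump to $Y$ with the same weight.
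2. If $Y$ contains an $(s,W)$-swollen set for some $s$, jump to it with weight $d_s$. Enter Mode 2 with these $s$ and $W$.
3. Otherwise, make a growth move with $X=N_t[S]$.

To justify case 3, note that $N_\tau[X]\subseteq Y$ for all $\tau\in I$. By Lemma 3, $X$ is balanced at scale $V$ during $I$. Two more applications of that lemma give
$$F_{t+2}(S,X)\ge F_{t+2}(X,S)-R^{-24}V\ge F_t(S,X)-2R^{-24}V=(1-2R^{-24})V.$$

**Mode 2: $\omega=d_s$, and $S$ is $(s,W)$-swollen.** Here $s$ and $W$ stay fixed. Put $H=\{v\in Y:d_s(v)>V/D\}$ and $X=Y\setminus H$, so that $S\subseteq X$.

1. If $w(S)>W$, jump to $S$ with weight $w$ and return to Mode 1.
2. If $d_s(X)>RV$, jump to $X$ with the same weight.
3. If $|H|>R^2D$, jump with the same weight to a subset of $H$ that has at least $RD$ nodes and on which $d_s$ varies by at most a factor $2$.
4. Otherwise, make a growth move with $X$.

The subset in case 3 exists by the pigeonhole principle. In cases 2 and 3 the new set is swollen and has volume at least $RV$.

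To justify case 4, Lemma 2(a) gives, for all $U\subseteq X$, $Z\subseteq A$ and rounds $\tau$,
$$|F_\tau(U,Z)-e_s(U,Z)|\le\sqrt{RV\cdot\frac VD\cdot\frac nb}\le R^{-25}V .$$
So $X$ is balanced at scale $V$. Combining this with Lemma 4,
$$F_{t+2}(S,A\setminus X)=F_{t+2}(S,H)\le2R^{-25}V,$$
so Lemma 7 applies. The new set lies in $X$ and has volume larger than $V$, so it is again swollen.

**Counting the moves.** Every volume $\omega(S)$ lies in $[1,n^2]$, and $n^2=R^{k}$ for $k=200/\varepsilon$. The quantity $w(S)$ increases along moves within Mode 1, and each completed visit to Mode 2 multiplies it by more than $R$. So there are at most $2k+2$ phases, where a phase is a maximal run in one mode.

Within a phase, every jump multiplies $\omega(S)$ by at least $R$, and every growth move multiplies it by $\rho\ge1+c$. A phase therefore has at most $k+1$ jumps, counting the one that ends it. It has at most $2\log n/\log(1+c)$ growth moves, whose factors $\rho^{-B}$ have product at least $n^{-2B}$.

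Hence the process stops with $t=O(\log n)$ and $\theta\ge n^{-O(1)}$. The constants depend only on $\alpha,\gamma,\varepsilon$, and not on $C_0$. For a suitable $C_1$ and any $C_0\ge3C_1$, all rounds used lie in the window. Finally, $h_t\ge h_t^\omega\ge\theta$ on $S$. □

### B.5 Proofs of the main guarantees

*Proof of Theorem 1.* Take $C_0=3C_1$. Lemma 8 with transposes gives $i\le L/2$ and a set $S$ with $\sigma(S)>2/3$ such that
$$(M_1\cdots M_i)(x,u)\ge n^{-C_1}\quad\text{for all }u\in S.$$
Lemma 8 without transposes, applied to $z$ and the reversed sequence with the same $\sigma$, gives $j\ge L/2$ and a set $S'$ with $\sigma(S')>2/3$ such that
$$(M_{j+1}\cdots M_L)(v,z)\ge n^{-C_1}\quad\text{for all }v\in S'.$$

Run the walk through rounds $i+1,\dots,j$ from the initial law $\sigma$. By Lemma 6, it starts in $S$ and ends in $S'$ with probability at least $1/3-LR^{-24}\ge1/4$. Since $\sigma(u)\le1$, the entries of $M_{i+1}\cdots M_j$ on $S\times S'$ sum to at least $1/4$. Therefore
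$$(M_1\cdots M_L)(x,z)\ge n^{-2C_1}/4.\qquad\square$$

*Proof of Corollary 1.* Let $L=\lceil C\log n\rceil$. Because of the delay, the history up to any round determines the next $L$ graphs. By Theorem 1, conditionally on that history, the walk is at any given arm $L$ rounds later with probability at least $n^{-C}$.

Put $s=\lceil8\Delta_{\min}^{-2}\log(2nT)\rceil$ and $T_{\exp}=L\lceil2sn^C\rceil$. We may assume $T_{\exp}\le T$, since otherwise the bound is trivial. The number of exploration samples of each arm dominates a binomial variable with mean at least $2s$. By Chernoff's bound, it is below $s$ with probability at most $e^{-s/4}$.

By Hoeffding's inequality, for each arm and each sample size in $[s,T]$, the empirical mean errs by at least $\Delta_{\min}/2$ with probability at most $2e^{-s\Delta_{\min}^2/2}$. A union bound shows that LEX selects $a^*$ with probability at least $1-1/T$.

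Reaching the selected arm takes at most $Ln^C$ rounds in expectation. Hence $\mathbb E[\mathrm{Reg}(T)]\le T_{\exp}+Ln^C+1$, which is the stated bound. □
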